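# Leveled Tree Dimension and the Size of Maximal Leaf Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of leaves of leveled tree dimension $d$ in the binary tree of height $n$ obeys the Sauer–Shelah bound, which has order $n^d$. Walker found a maximal such set that misses the bound by one leaf. We show that for every $d\ge 2$, the smallest maximal leaf sets have only $\Theta(n\log n)$ leaves, and that every order of magnitude between $n\log n$ and $n^d$ occurs. For $d=2$, the minimum is $(1+o(1))\,n\log_2 n$. We then find the order of the minimum in every arity. For $\ell$-ary dimension with $\ell\ge3$, the logarithm disappears and the answer is $\Theta(n(\ell-1)^n)$.

## 1. Binary Trees

A *node* is a finite binary sequence, and its *level* is its length. We write $2^n$ for the set of nodes of level $n$ and call its subsets *leaf sets*. The initial segment of $a$ of length $i$ is $a|_i$, and $A|_i=\{a|_i:a\in A\}$. A node lies *above* each of its initial segments, itself included. The *meet* of two nodes is their longest common initial segment.

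**Definition 1.1** (Walker [6]). A *leveled copy of height $d$* in a leaf set $A$ is an injection from $2^{\le d}$ to the initial segments of members of $A$ which preserves meets, and under which two nodes share a level exactly when their images do. The *leveled tree dimension* $\operatorname{LTD}(A)$ is the greatest height of such a copy, with $\operatorname{LTD}(\emptyset)=-1$.

**Definition 1.2.** Given $A\subseteq R\subseteq 2^n$ and $k\ge -1$, we say $A$ is *$k$-saturated in $R$* if it is maximal under inclusion among the subsets of $R$ of dimension at most $k$. When $R=2^n$, we just say *$k$-saturated*. Let $\operatorname{sat}(n,d)$ be the least size of a $d$-saturated subset of $2^n$.

Notice that one new leaf raises the dimension by at most one. So for $n\ge d$, the $d$-saturated sets are the maximal leaf sets denoted by $\operatorname{LTD}(B)=d^+$ in [6].

Walker derives the Sauer–Shelah lemmas for both VC dimension and Littlestone dimension from the inequality
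$$|B|\le\binom n0+\cdots+\binom nd\qquad\text{for }B\subseteq 2^n\text{ with }\operatorname{LTD}(B)\le d.\tag{1}$$
Equivalent or closely related inequalities appear in [1], [2], and [5]. He shows that for the unleveled variant of tree dimension, every maximal leaf set attains this bound. For the leveled variant, he gives a $2$-saturated subset of $2^6$ with $21$ leaves instead of $22$. We know of no other work on $\operatorname{sat}(n,d)$.

The corresponding problem for VC dimension was studied by Dudek, Pikhurko, and Thomason [3] and by Frankl, Kiselev, Kupavskii, and Patkós [4]. The latter found maximal families of size at most $4^{d+1}$ for every $d\ge2$. Leveled tree dimension behaves differently from both tree dimension and VC dimension.

**Theorem 1.3.** *Let $d\ge2$.*

*(a) For all $n\ge d$,*
$$(2^{d-1}-1)\log_2\big((n-d+2)!\big)\ \le\ \operatorname{sat}(n,d)\ \le\ 2^{10d}\,n\log_2 n .$$
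*In particular, $\operatorname{sat}(n,d)=\Theta_d(n\log n)$.*

*(b) We have $\operatorname{sat}(n,2)=(1+o(1))\,n\log_2 n$.*

*(c) There is $C=C(d)$ such that, whenever $n\ge d$ and $n\log_2n\le N\le n^d$, some $d$-saturated $B\subseteq 2^n$ satisfies $N/C\le|B|\le CN$.*

We do not determine the leading constant for $d\ge3$. The proof begins with a way to test saturation one level at a time.

**Definition 1.4.** For $A\subseteq 2^t$ and $i<t$, let $S_i(A)$ be the set of nodes of level $i$ with both children in $A|_{i+1}$. These are the *splitting nodes* of $A$.

The following recursion is implicit in [1] and [6].

**Lemma 1.5.** *For $k\ge0$, we have $\operatorname{LTD}(A)\le k$ if and only if $\operatorname{LTD}(S_i(A))\le k-1$ for all $i$.*

*Proof.* In a copy of height $k+1$, the nodes of the penultimate level belong to a single $S_i(A)$. Deleting the last level leaves a copy of height $k$ in $S_i(A)$. Conversely, take a copy of height $k$ in $S_i(A)$. Replace each node of its last level by a member of $S_i(A)$ above that node, and add the children of these members. ∎

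It follows that $\operatorname{LTD}(A)=\operatorname{LTD}(A|_h)$ whenever restriction to level $h$ is injective on $A$.

**Lemma 1.6.** *Let $k\ge0$ and $\emptyset\ne A\subseteq R\subseteq 2^t$. Then $A$ is $k$-saturated in $R$ if and only if, for every $i<t$, the set $S_i(A)$ is $(k-1)$-saturated in $S_i(R)\cap A|_i$.*

*Proof.* Adding $x\in R\setminus A$ creates exactly one new splitting node, namely the longest initial segment that $x$ shares with a member of $A$. The nodes arising in this way are precisely the members of the sets $(S_i(R)\cap A|_i)\setminus S_i(A)$. Now apply Lemma 1.5. ∎

For example, a $1$-saturated subset of $2^n$ has one splitting node at each level, so it has $n+1$ leaves. This explains the hypothesis $d\ge2$.

For $A\subseteq B\subseteq 2^t$, let
$$B*A=\{x^\frown0:x\in B\}\cup\{x^\frown1:x\in A\}.$$
We call the passage from $B$ to $B*A$ a *step*. It adds $|A|$ leaves. Lemma 1.6 has three immediate consequences.

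* **(S1)** If $A$ is $k$-saturated in $R$, then $A|_j$ is $k$-saturated in $R|_j$.
* **(S2)** If $B$ is $d$-saturated and $A$ is $(d-1)$-saturated in $B$, then $B*A$ is $d$-saturated.
* **(S3)** A nonempty $A'\subseteq B*A$ is $(d-1)$-saturated in $B*A$ if $A'|_t$ is $(d-1)$-saturated in $B$ and $S_t(A')$ is $(d-2)$-saturated in $A\cap A'|_t$.

### 1.1. The Lower Bound

*Proof of the lower bound in Theorem 1.3(a).* Let $B\subseteq 2^n$ be $d$-saturated. Put $k=d-1$, and fix a set $V$ of $q=2^k-1$ nodes of level $k$. For a node $x$ of level at least $k$, let $\delta(x)$ count the $i$ with $k\le i<|x|$ and $x|_i\in S_i(B)$.

Let $k\le t<n$. By Lemma 1.6, the set $A_t=S_t(B)$ is $k$-saturated in $B|_t$. The full level $2^k$ has dimension $k$, so (S1) gives $A_t|_k=B|_k=2^k$. For each $v\in V$, choose $x_{t,v}\in A_t$ above $v$.

For $k\le i<t$, the set $S_i(A_t)$ is $(k-1)$-saturated in $S_i(B)\cap A_t|_i$. Either it is this entire set, or adding one node raises its dimension to $k$, in which case it has at least $q$ members. In both cases,
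$$|S_i(A_t)|\ge|\{v\in V: x_{t,v}|_i\in S_i(B)\}|.$$
Summing over $i$ gives
$$|A_t|=2^k+\sum_{k\le i<t}|S_i(A_t)|\ \ge\ \sum_{v\in V}\big(1+\delta(x_{t,v})\big).$$

Now fix $v$. At most $2^j-1$ splitting nodes of $B$ above $v$ satisfy $1+\delta\le j$. The $n-k$ nodes $x_{t,v}$ are distinct splitting nodes, so the $s$-th smallest of their values of $1+\delta$ is at least $\log_2(s+1)$. Therefore
$$|B|\ge\sum_{k\le t<n}|A_t|\ge q\log_2\big((n-k+1)!\big).\qquad ∎$$

### 1.2. Small Maximal Leaf Sets in Dimension Two

By (S2), we can build a small saturated set by repeatedly splitting a small saturated subset. The next definition keeps track of the subsets available for this purpose.

**Definition 1.7.** Let $B\subseteq 2^t$ be $d$-saturated. A *supply* in $B$ is a family of pairwise disjoint nonempty subsets of $B$, called *pools*, such that every transversal is $(d-1)$-saturated in $B$. Here a *transversal* consists of one element from each pool. Two supplies are *disjoint* if their pools have disjoint unions.

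Notice that shrinking pools to nonempty subsets leaves a supply. Also, if we split a $(d-1)$-saturated subset that misses every pool, then by (S3) the supply survives the step: we append $0$ to each of its nodes. Thus we can work on one supply while carrying along any supplies disjoint from it.

**Lemma 1.8.** *Let $A$ be a transversal of a supply $\mathcal Z$ in $B\subseteq 2^t$. Suppose that $S\subseteq R\subseteq A$, that $S$ is $(d-2)$-saturated in $R$, and that every pool meeting $A\setminus R$ has at least two elements. Replace each pool $Z$, where $Z\cap A=\{a\}$, by*

* *the two pools $\{a^\frown0\}$ and $\{a^\frown1\}$, if $a\in S$;*
* *the pool $\{x^\frown0:x\in Z\}\cup\{a^\frown1\}$, if $a\in R\setminus S$;*
* *the pool $\{x^\frown0:x\in Z,\ x\ne a\}$, if $a\notin R$.*

*The resulting family $\mathcal Z(S,R)$ is a supply in $B*A$.*

*Proof.* If $A'$ is a transversal of the new family, then $A'|_t$ is a transversal of $\mathcal Z$, and $S_t(A')=S\subseteq A\cap A'|_t\subseteq R$. Apply (S2) and (S3). ∎

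Each use of the lemma increases the number of pools. To control this growth, we turn one supply into two disjoint supplies as often as we can.

*Proof of Theorem 1.3(b).* The lower bound follows from Section 1.1. Since $d=2$, Lemma 1.8 applies with $R=A$ and any singleton $S$. Call a pool *large* if it has at least two elements.

We construct generations of pairwise disjoint supplies. Each supply in generation $j$ will have $j+1$ pools, at least $u_j$ of them large. Generation $0$ is the unique supply in the tree of height $0$, and $u_0=0$. To obtain generation $j+1$, we take one step for each supply $\mathcal Z$ of generation $j$, splitting a transversal $A$ of $\mathcal Z$.

If $u_j<2$, replace $\mathcal Z$ by $\mathcal Z(\{a\},A)$ for any $a\in A$. The other $j$ pools become large, so we set $u_{j+1}=j$.

If $u_j\ge2$, choose $a,a'\in A$ in different large pools, and form both $\mathcal Z(\{a\},A)$ and $\mathcal Z(\{a'\},A)$. Delete the children of $a'$ from the first supply and the children of $a$ from the second. No pool becomes empty. Every other old pool gives a pool common to both supplies. This common pool has at least two elements, and at least three if the old pool was large. Dividing the common pools makes the two supplies disjoint, and we can do so with
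$$u_{j+1}=\lfloor u_j/2\rfloor-1 .$$

In the second case, the number of supplies doubles and $u_{j+1}+3\ge(u_j+3)/2$. So an occurrence of the first case at generation $j$ is followed by at least $\log_2 (j+3)-O(1)$ doublings. Hence generation $j$ has $2^{j-o(j)}$ supplies. The first $n$ steps therefore involve only generations $j\le(1+o(1))\log_2n$, and a step in generation $j$ adds $j+1$ leaves. ∎

The first six steps add $1,2,3,4,5,5$ leaves. This gives $21$ leaves at height $6$, the size of Walker's example.

### 1.3. Small Maximal Leaf Sets in Every Dimension

For $d\ge3$, a $(d-2)$-saturated subset of an entire transversal may be large. We keep $S$ bounded by using a smaller $R$. This depletes some of the pools, so we vary $R$ from step to step and let them recover.

**Definition 1.9.** A *$d$-frame* of height $h$ is a $(d-1)$-saturated set $K\subseteq 2^h$ together with four pairwise disjoint sets $G_1,\dots,G_4$, each $(d-2)$-saturated in $K$.

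For instance, $\{000,100,010,001\}$ with its four singletons is a $2$-frame.

Fix a $d$-frame. A supply at a level $t\ge h$ is *framed* if each pool lies above a single node of $K$ and each node of $K$ has a pool above it. A pool above a node of $G_e$ has *type* $e$. The remaining pools have type $5$.

Let $A$ be a transversal of a framed supply $\mathcal Z$, and let $1\le e\le 4$. Choose $S\subseteq A$ to consist of one node above each node of $G_e$. Let $R$ consist of $S$ and all members of $A$ from pools not of type $e$. For $y\in R\setminus S$, restriction to level $h$ maps $S$ bijectively onto $G_e$ and maps $y$ into $K\setminus G_e$. So $S$ is $(d-2)$-saturated in $R$.

If every pool of type $e$ that misses $S$ has at least two elements, then $\mathcal Z(S,R)$ is a framed supply. We say it is obtained by *spending* type $e$. This adds $|G_e|$ pools, and each pool of another type gains an element.

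Call a framed supply *fertile* if at least two pools lie above each node of $G_4$ and, for some $e\in\{1,2,3\}$, all pools of type $e$ have at least two elements.

**Lemma 1.10.** *In three steps, a fertile supply with $p$ pools yields two disjoint fertile supplies with at most $p+3\cdot2^h$ pools each. Each step adds between $p$ and $p+2\cdot 2^h$ leaves.*

*Proof.* By symmetry, assume the pools of type $1$ have at least two elements. Spend type $1$ and then type $2$. Lower bounds for the pool sizes of the five types evolve as follows:
$$(2,1,1,1,1)\ \longrightarrow\ (1,2,2,2,2)\ \longrightarrow\ (2,1,3,3,3).$$
For the third step, fix one transversal and spend type $4$ in two ways, using disjoint sets $S$ and $S'$. This gives two supplies in the same leaf set. We shrink their pools to make them disjoint.

If an old pool meets $S\cup S'$ in $a$, then one supply uses the children of $a$, while the other uses children of the remaining elements. These are already disjoint.

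Every other old pool gives a pool common to both supplies. According to its type, this pool has at least $3,2,4,2,4$ elements. Divide each common pool into two nonempty parts. Give the first supply two elements of each pool of type $1$, and give the second supply two elements of each pool of type $3$. Both supplies are then fertile. ∎

*Proof of the upper bound in Theorem 1.3(a).* Suppose we have a $d$-frame of height $h$, and put $g=2^h$. Extend $K$ to a $d$-saturated subset of $2^h$. The singletons of $K$ form a framed supply in this set. We may spend type $4$, because every pool of that type meets $S$. The result is a fertile supply with at most $2g$ pools, which we call generation $0$.

Obtain generation $j+1$ by applying Lemma 1.10 to each supply of generation $j$ in turn. Generation $j$ then consists of $2^j$ pairwise disjoint supplies, and each step performed on them adds at most $(3j+4)g$ leaves. At least $2^j$ steps precede the work on generation $j$. So the $d$-saturated set reached at height $n\ge h$ has size at most
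$$g+n(3\log_2n+4)g\le 8g\,n\log_2n.$$
For $2\le n<h$, every leaf set satisfies this bound.

It remains to produce frames. After $1+3+6=10$ steps, we have a $d$-saturated set containing four disjoint supplies. This set, together with one transversal from each supply, is a $(d+1)$-frame of height $h+10$. By induction, there is a $d$-frame of height $10d-17$ for every $d\ge2$, and then $8g\le2^{10d}$. ∎

*Proof of Theorem 1.3(c).* We may assume $n$ is large in terms of $d$. Fix a $d$-frame and a node $v\in K$, and let
$$s=\big\lfloor\tfrac12(N/n)^{1/(d-1)}\big\rfloor\le n/2.$$
Start with $A=K$ inside a $d$-saturated $B\subseteq 2^h$. We take $s$ preliminary steps. Throughout them, $A$ will be $(d-1)$-saturated in $B$ and will contain every $v^\frown x$ of the current level in which $x$ has at most $d-1$ ones.

The nodes $v^\frown x$ in which $x$ has at most $d-2$ ones form a set of dimension at most $d-2$. Extend this set to a set $S$ that is $(d-2)$-saturated in $A$, and replace $(B,A)$ by $(B*A,\ A*S)$. By (S2) and (S3), the stated properties persist. After $s$ steps, these properties and (1) give
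$$|A|=\Theta(s^{d-1})=\Theta(N/n).$$

We still have $A|_h=K$. Choose $S$ to be $(d-2)$-saturated in $A$ and to contain a node above each node of $G_4$. Then $S$ has no node above $K\setminus G_4$. Applying Lemma 1.8 to the singletons of $A$, with $R=A$, therefore gives a fertile supply with between $|A|$ and $2|A|$ pools.

Continue as in the preceding proof. Each of the remaining $\Theta(n)$ steps adds between $|A|$ and $2|A|+O(\log n)$ leaves, and each earlier step added at most $|A|$. Since $N\ge n\log_2n$, the final size is $\Theta(N)$. ∎

### 1.4. Applications

View $B\subseteq 2^n$ as a set of points over a field. Given a monomial order, a monomial is *standard* for $B$ if it is not the leading monomial of a polynomial vanishing on $B$.

Anstee, Rónyai, and Sali [1] identified the lexicographic standard monomials with what they call order-shattered sets. In our notation, for the lexicographic order with $x_0<\dots<x_{n-1}$, the standard monomials are the products $\prod_{i\in I}x_i$ for which $I$ is the set of splitting levels of a leveled copy in $B$. So $\operatorname{LTD}(B)$ is their largest degree.

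**Corollary 1.11.** *Fix $d\ge2$. Among the maximal subsets of $\{0,1\}^n$ whose lexicographic standard monomials all have degree at most $d$, the smallest have size $\Theta(n\log n)$.*

The situation is different for a monomial order that compares degrees first. There the condition says that the evaluation vectors of the points, in degree at most $d$, are linearly independent. Every maximal set is then a basis and attains (1).

## 2. Higher-Arity Trees

Let $m\ge\ell\ge2$, and put $r=\ell-1$. Nodes are now sequences with entries in $\{0,\dots,m-1\}$. As in [6], we define $\operatorname{LTD}_\ell(A)$ for $A\subseteq m^n$ by putting $\ell^{\le d}$ in place of $2^{\le d}$ in Definition 1.1. Dimension and saturation refer to $\operatorname{LTD}_\ell$ throughout this section.

Let $\operatorname{sat}_{m,\ell}(n,d)$ be the least size of a $d$-saturated subset of $m^n$. Walker [6] showed that the greatest size is
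$$\sum_{i\le d}\binom ni(m-r)^ir^{n-i}=\Theta(n^dr^n).$$

**Theorem 2.1.** *For fixed $m\ge\ell\ge2$ and $d\ge2$,*
$$\operatorname{sat}_{m,\ell}(n,d)=\begin{cases}\Theta(n\log n)&\text{if }\ell=2,\\[2pt] \Theta\big(n(\ell-1)^n\big)&\text{if }\ell\ge3.\end{cases}$$

Let $S_i(A)$ now be the set of nodes of level $i$ with at least $\ell$ children in $A|_{i+1}$. Lemma 1.5 and the remark after it hold with the same proof. A step now produces
$$B*A=\{x^\frown c:x\in B,\ c<r\}\cup\{x^\frown c:x\in A,\ c<m\}.$$

**Lemma 2.2.** *Let $k\ge0$ and $\emptyset\ne A\subseteq R\subseteq m^t$. Then $A$ is $k$-saturated in $R$ if and only if the following hold for all $i<t$:*

*(i) $S_i(A)$ is $(k-1)$-saturated in $S_i(R)\cap A|_i$;*

*(ii) each node of $A|_i$ has either exactly $r$ children in $A|_{i+1}$ or the same children as in $R|_{i+1}$.*

*Proof.* Adding a leaf gives a new child to exactly one old node $y$, and no new node has more than one child. If $y$ had exactly $r$ children, it joins $S_{|y|}(A)$. Otherwise no set $S_i(A)$ changes, so neither does the dimension. This makes (ii) necessary. Given (ii), the possible nodes $y$ are precisely the members of the sets $(S_i(R)\cap A|_i)\setminus S_i(A)$, and Lemma 1.5 applies. ∎

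In particular, (S1) and (S2) remain valid. So does (S3), provided that (ii) holds at the last level.

### 2.1. Binary Dimension

*Proof of Theorem 2.1 for $\ell=2$.* Let $B$ be $d$-saturated, and choose $x_t\in S_t(B)$ for each $t<n$. Whenever $i<t$ and $x_t|_i\in S_i(B)$, two applications of Lemma 2.2 show that $S_i(S_t(B))\ne\emptyset$. So $|S_t(B)|$ exceeds the number of splitting nodes of $B$ that properly precede $x_t$. At most $m^j$ splitting nodes have exactly $j$ such predecessors. Hence $|B|\ge\sum_t|S_t(B)|=\Omega(n\log n)$.

For the upper bound, change the first rule of Lemma 1.8 so that it produces all $m$ singleton pools $\{a^\frown c\}$. In a transversal of the new family, each node of level $t$ then has one child or all $m$ children. So condition (ii) holds, and the lemma remains true.

Spending type $e$ now adds $(m-1)|G_e|$ pools, and a step adds $(m-1)|A|$ leaves. The bounds on pool sizes in Lemma 1.10 are unchanged. A $1$-saturated subset of $m^3$ has $3m-2\ge4$ elements, so it provides a $2$-frame. The construction in Section 1.3 therefore gives $O(n\log n)$ leaves. ∎

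### 2.2. Higher-Arity Dimension

When $r\ge2$, every branch keeps multiplying, so a few extra splitting nodes at a late level cost very little. We maintain a single saturated subset $M$ of size $O(r^t)$ at level $t$. Each set that we split will nearly avoid $M$, except above one node. Above that node, a bounded set of splitting nodes elsewhere will prevent $M$ from splitting.

*Proof of Theorem 2.1 for $\ell\ge3$.* Let $B$ be $d$-saturated. By Lemma 2.2, every node of $B|_t$ with $t<n$ has $r$ or $m$ children. A second application of the lemma shows that each proper initial segment of a member of $S_t(B)$ has at least $r$ children that extend to members of $S_t(B)$. Thus $|S_t(B)|\ge r^t$, which gives
$$|B|\ge r^n+n(m-r)r^{n-1}.$$

For the upper bound, put $k=d-1$ and $E=m^k$. Let $v_k,v_{k+1},\dots$ run through the nodes of level $k$ with period $E$. The *core nodes* are those of the form $v^\frown1\cdots1$ with $|v|=k$, including $v$ itself.

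For each $t\ge k$, choose a full $\ell$-ary subtree of $m^{\le k}$ of height $k$ having $v_t$ as a leaf. Let $H_t$ consist of the core nodes of level $t$ above its other $\ell^k-1$ leaves. Then $H_t$ has dimension at most $k-1$, and
$$\text{adding to $H_t$ any node of level $t$ above $v_t$ raises its dimension to $k$.}\tag{2}$$

**The construction.** We define subsets $B_t,M_t,A_t,G_t$ of $m^t$ for $t\ge k$, with
$$B_k=M_k=m^k,\qquad B_{t+1}=B_t*A_t,\qquad M_{t+1}=M_t*G_t.$$
They will satisfy the following conditions.

* **(P1)** $A_t$ is $k$-saturated in $B_t$ and contains every member of $M_t$ above $v_t$.
* **(P2)** $G_t$ is $(k-1)$-saturated in $A_t\cap M_t$ and contains $H_t$.

By Lemma 2.2, these conditions keep $B_t$ $d$-saturated and keep $M_t$ $k$-saturated in $B_t$. By (2), no member of $G_t$ lies above $v_t$. Since $r\ge2$, all core nodes of level $t$ belong to $M_t$.

Suppose the conditions hold below $t$, and put $s(t)=\max(k,\lfloor t/2\rfloor)$. We build $A_t$ level by level, starting from $A_t|_{s(t)}=M_{s(t)}$. Given $D=A_t|_i$ with $s(t)\le i<t$, extend $G_i\cap D$ to a set $S$ that is $(k-1)$-saturated in $A_i\cap D$. Give each $x\in D$ the following children:

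1. all $m$ children, if $x\in S$;
2. the children $1,\dots,r$, if $x\in M_i$, $x$ lies above $v_i$, and $v_i\ne v_t$;
3. the children $0,\dots,r-1$, otherwise.

Every rule keeps child $1$, so $D$ always contains the core nodes of its level. Hence $H_i\subseteq S$, and by (2), no member of $S$ lies above $v_i$. In particular, the first two rules never conflict. In rule 2, condition (P1) gives $x\in A_i$, so the required children exist in $B_{i+1}$.

Lemma 2.2 now shows that $A_t$ is $k$-saturated in $B_t$. Above $v_t$, rule 2 is never used, and each member of $M_i\cap D$ keeps all its children in $M_{i+1}$. This proves (P1). Finally, $H_t\subseteq A_t\cap M_t$, so we can extend $H_t$ to a set $G_t$ satisfying (P2).

**The size of $M_j$.** Define the *age* $\alpha(y)$ of $y\in M_j$ to be the largest $a\le j-k$ such that $y(i)\ne0$ whenever $j-a\le i<j$ and $y$ lies above $v_i$. Here entries are indexed from $0$. Rule 2 shows that, for $k\le j\le t$,
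$$\text{if $y\in M_j\cap A_t|_j$ does not lie above $v_t$, then }\alpha(y)\ge j-s(t).\tag{3}$$

Fix $a\le j-k$ and a node of $M_{j-a}$, and consider its extensions in $M_j$ of age at least $a$. They form a set of dimension at most $k$. At least $\lfloor a/E\rfloor$ of the intervening levels $i$ have $v_i$ as an initial segment of the fixed node. At those levels, only the entries $1,\dots,r-1$ occur. By Lemma A.1 in the appendix, there are at most $\varepsilon_ar^a$ such extensions, where
$$\varepsilon_a=(1+ma)^d\,(1-1/r)^{\lfloor a/E\rfloor}.$$
Since $r^a|M_{j-a}|\le|M_j|$, it follows that
$$|\{y\in M_j:\alpha(y)\ge a\}|\le\varepsilon_a|M_j|.\tag{4}$$

By (3), every member of $G_j$ has age at least $j-s(j)$. Therefore
$$|M_{j+1}|\le\big(r+m\,\varepsilon_{j-s(j)}\big)|M_j|.$$
The numbers $\varepsilon_a$ decay exponentially, and $j-s(j)\ge j/2-k$. Hence $|M_j|=O(r^j)$.

**The size of $B_n$.** Each member of $B_n\setminus M_n$ lies above a unique node $x=y^\frown c$ with $y\in M_j$ and $x\notin M_{j+1}$, where $k\le j<n$. Necessarily $c\ge r$ and $y\in A_j$. Let
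$$I(x)=\{t>j: x\in A_t|_{j+1}\}.$$
We claim that $|I(x)|\le2\alpha(y)+2k+2$. Every $t\in I(x)$ has $s(t)\le j$, since $x\notin M_{j+1}$. Thus $t\le2j+1$.

If $y$ does not lie above $v_j$, then (3) gives $\alpha(y)\ge j/2-k$. The claim follows because $|I(x)|\le j+1$.

If $y$ lies above $v_j$ and $t\in I(x)$, then only rule 2 can have put $x$ into $A_t|_{j+1}$. So $v_t\ne v_j$, and (3) gives
$$j-\alpha(y)\le s(t)\le t/2+k.$$
This leaves at most $2\alpha(y)+2k+2$ values of $t$, which proves the claim.

Above $x$, nodes at levels outside $I(x)$ have exactly $r$ children. By Lemma A.1, at most $(1+m|I(x)|)^d\,r^{n-j-1}$ members of $B_n$ lie above $x$. Summing over $x$ and using (4), we obtain
$$|B_n|\le|M_n|+\sum_{j=k}^{n-1}m\,|M_j|\,r^{n-j-1}\sum_{a\ge0}\varepsilon_a\big(1+m(2a+2k+2)\big)^d.$$
The inner series converges, and $|M_j|=O(r^j)$. Hence $|B_n|=O(nr^n)$. ∎

## Appendix. Counting Leaves When Some Levels Are Restricted

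The following estimate adapts the induction in [6] to trees whose branching is restricted at some levels. As before, $r=\ell-1$.

**Lemma A.1.** *Let $d\ge0$, let $X\subseteq m^a$ satisfy $\operatorname{LTD}_\ell(X)\le d$, and let $I\subseteq\{0,\dots,a-1\}$. Suppose that for each $i<a$ outside $I$, every node of $X|_i$ has at most $b_i$ children in $X|_{i+1}$. Then*
$$|X|\le(1+m|I|)^d\;r^{|I|}\prod_{i<a,\ i\notin I}b_i .$$

*Proof.* We use induction on $a$, for all $d$ at once. The case $a=0$ is clear. For $a>0$, let $X'=X|_{a-1}$.

If $a-1\notin I$, then $|X|\le b_{a-1}|X'|$, and the inductive hypothesis gives the result.

If $a-1\in I$, then $|X|\le r|X'|+m|S_{a-1}(X)|$. When $d=0$, the last set is empty and we are done. Otherwise it has dimension at most $d-1$ and inherits the restrictions on children. Apply the inductive hypothesis to both sets, and use
$$ru^d+mu^{d-1}\le r(u+m)^d\qquad\text{with }u=1+m(|I|-1).\qquad ∎$$
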